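# A Complexity Dichotomy for the Least-Dependency Constrained Spanning Tree Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** *In the Least-Dependency Constrained Spanning Tree Problem, a digraph D is given on the edges of a graph G, and an edge that has in-neighbors in D may be used only together with one of them. We determine the complexity of the problem for every class of allowed components of D. Call a component mutual if its vertices of positive in-degree induce a complete digraph. If all components are mutual, a minimum-weight solution can be found in polynomial time, for any G and positive rational weights. For every other weakly connected digraph H, feasibility is NP-complete even if D is a disjoint union of copies of H. Here G can be taken chordal, with diameter 2 or with maximum degree at most 2d + 1, where d is the least positive in-degree of H. If d = 1, G can also be taken to be a cactus. The algorithm covers oriented matchings, whose weighted case had been posed as an open question.*

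## 1. Introduction

Local constraints on the edges of a spanning tree can make the tree hard to find, and the difficulty depends on how the constraints are linked. With conflict constraints, for example, the problem is polynomial if the conflict graph is a matching and NP-hard if its components are paths of length two [Darmann et al. 2011]. We locate the corresponding boundary for dependency constraints.

Let $G=(V,E)$ be a connected simple graph and $D=(E,A)$ a digraph without loops. The *dependencies* of a vertex of $D$ are its in-neighbors. A vertex is a *source* if it has none, and *dependent* otherwise. A set $X\subseteq E$ is *closed* if every dependent member of $X$ has a dependency in $X$. The problem L-DCST$(G,D)$ asks whether $G$ has a *feasible* tree, that is, a spanning tree whose edge set is closed. The problem L-DCMST$(G,D,w)$ asks for a feasible tree of minimum weight, where the weights $w$ are positive rationals written in binary.

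These problems were introduced in [Viana and Campêlo], motivated by protocol restrictions in communication networks. The main theorem there says that L-DCST is NP-complete when $D$ is a union of arborescences of height 2 and $G$ is a chordal cactus of diameter 2 or maximum degree 3. The polynomial cases given there allow at most logarithmically many components in $D$. Inapproximability results and a variant requiring all dependencies appear in [Viana and Campêlo 2020].

The closest earlier work is [Viana et al. 2021]. It proves NP-completeness, and a lower bound under the Exponential Time Hypothesis (ETH), when $G$ is outerplanar and chordal and $D$ consists of out-stars, or of directed paths, on at most three vertices. It also decides feasibility in polynomial time when $D$ is an oriented matching. The weighted problem for oriented matchings is left open (Question 3 of the arXiv version).

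We replace these particular families by a full classification. Call a weakly connected digraph **mutual** if every two distinct dependent vertices are joined by arcs in both directions. Thus a mutual digraph is a complete digraph, possibly empty, together with sources that send arcs into it. Single arcs, in-stars and complete digraphs are examples. We prove the following.

- Every fixed non-mutual digraph $H$ makes L-DCST NP-complete, even if all components of $D$ are copies of $H$ (Theorem 1). Taking for $H$ any arborescence on at least three vertices gives hardness on chordal cacti of diameter 2 or maximum degree 3. This contains the hardness results just quoted.
- If all components of $D$ are mutual, L-DCMST is polynomial, whatever their number and size (Theorem 3).

We also obtain a dichotomy on chordal cacti (Theorem 2) and one for the all-dependency variant (Corollary 2). The boundary was suggested by the role of delta-matroids in constraint problems with two occurrences per variable [Feder 2001], although our proofs do not use them.

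Components of digraphs are always weak components, and trees are identified with their edge sets. A *chordal cactus* is a connected graph whose blocks are edges or triangles. Note that $\emptyset$ and $E$ are closed, that unions of closed sets are closed, and that closedness can be checked in each component separately.

## 2. NP-completeness

We first find, in any non-mutual digraph, three vertices linked by two implications. A counting argument will then turn these implications into equivalences. For a closed set $Y$, say that $x$ *forces* $y$ in $Y$ if every closed subset of $Y$ containing $x$ also contains $y$.

**Lemma 1** *Let $H$ be weakly connected and not mutual. There are a closed set $Y\subseteq V(H)$ and distinct $v,a,b\in Y$ such that, for each $u\in\{a,b\}$, either $v$ forces $u$ in $Y$ or $u$ forces $v$ in $Y$.*

*Proof.* Suppose that no such $Y,v,a,b$ exist. Write $x\sim y$ if $x\ne y$ and $\{x,y\}$ is closed.

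(i) *If $X$ is closed and $v\in X$ is dependent, then $v\sim u$ for some $u\in X$.* Let $Y\subseteq X$ be an inclusion-minimal closed set containing $v$. Then $v$ forces every other vertex of $Y$, so $|Y|\le 2$. Since $\{v\}$ is not closed, $|Y|=2$.

(ii) *If $a\ne b$ are dependent and $a\sim v\sim b$, then $a\sim b$.* The set $Y=\{a,v,b\}$ is closed. If $\{a,b\}$ were not closed, its only closed subset would be $\emptyset$. Both $a$ and $b$ would then force $v$ in $Y$.

(iii) *If $(u,v)$ is an arc, then $u\sim v$.* This is clear if $u$ is a source. Otherwise, (i) gives $u'$ with $u\sim u'$, and we may assume $u'\ne v$. The set $\{u,u',v\}$ is closed, so $v\sim u$ or $v\sim u'$ by (i). In the second case, (ii) gives $u\sim v$.

Now suppose two dependent vertices are not adjacent in the underlying graph of $H$, and let $x_0,\ldots,x_k$ be a shortest path between them. Sources are never adjacent to each other. Hence either $x_0$ and $x_2$ are both dependent, or $x_2$ is a source and $x_1$ and $x_3$ are both dependent. By (iii) and (ii), these two dependent vertices form a closed set. They are therefore adjacent, which shortens the path.

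So any two dependent vertices are adjacent, and by (iii) they form a closed set. Each is then a dependency of the other. Thus $H$ is mutual, a contradiction. ∎

We reduce from 3-dimensional matching with exactly three occurrences per element, in the following form, denoted 3DM-3. The input is a set $Q$ and three partitions $\Pi_1,\Pi_2,\Pi_3$ of $Q$ into classes of size three. A *solution* is a set $R\subseteq Q$ with exactly one element in each class of each partition.

The next lemma combines standard gadgets [Schaefer 1978, Dyer and Frieze 1986, Gonzalez 1985]. We include the proof because we need the size bound.

**Lemma 2** *There is a polynomial reduction from 3-SAT to 3DM-3 in which $|Q|$ is linear in the number of clauses.*

*Proof.* Replace each clause $l_1\vee l_2\vee l_3$ by the clauses $(\overline{l_1},y_1,y_2)$, $(l_2,y_2,y_3)$ and $(\overline{l_3},y_3,y_4)$, where the $y_i$ are new variables. Each new clause must have exactly one true literal. This can be achieved if and only if some $l_i$ is true.

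For each occurrence $o$ of a literal in the new formula, create elements $t_o,f_o,g_o$. Put $(p_o,n_o)=(t_o,f_o)$ if the literal is positive, and $(p_o,n_o)=(f_o,t_o)$ otherwise. Order the occurrences of each variable cyclically, and let $o^+$ be the successor of $o$. The partitions have the following classes.

| | for each occurrence $o$ | for each clause, with occurrences $o_1,o_2,o_3$ |
|---|---|---|
| $\Pi_1$ | $\{t_o,f_o\}$ | $\{g_{o_1},g_{o_2},g_{o_3}\}$ |
| $\Pi_2$ | $\{n_o,p_{o^+}\}$ | $\{g_{o_1},g_{o_2},g_{o_3}\}$ |
| $\Pi_3$ | $\{f_o,g_o\}$ | $\{t_{o_1},t_{o_2},t_{o_3}\}$ |

A set meets every pair once exactly when, for some truth assignment, it consists of $t_o,g_o$ for the true occurrences and $f_o$ for the false ones. The triples then say that each clause has exactly one true literal.

It remains to enlarge the pairs. For each $o$, add elements $z_0,z_1,z_2,z_3$. For $i=1,2,3$, put $z_i$ into the pair of $\Pi_i$ associated with $o$, and add the class $\{z_0,z_1,z_2,z_3\}\setminus\{z_i\}$ to $\Pi_i$. The three new classes are each met once if and only if $z_0$ is chosen and $z_1,z_2,z_3$ are not. Solvability is therefore preserved. ∎

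Fix a weakly connected non-mutual digraph $H$. Let $d$ be its least positive in-degree, and take $Y,v,a,b$ from Lemma 1.

We describe $G$ by listing its blocks, called *pieces*, whose edges are the vertices of $D$. A piece with a single edge is a *bridge*. A spanning tree of $G$ is a choice of one spanning tree in each piece, so the way the pieces are joined does not affect feasibility.

We need a gadget that excludes an edge. A *blocker* for an edge $e$ is a collection of pieces, one of which contains $e$, together with components of $D$ whose vertices are exactly the other edges of these pieces. We require two properties:

- some choice of spanning trees in these pieces is closed in each of these components;
- no such choice contains $e$.

To build a blocker from copies of $H$, take a clique on $2d$ vertices, one of which is called $h$. Add a vertex adjacent to $h$ and to $d$ other vertices of the clique. The resulting graph $W$ is chordal, has $2d+1$ vertices and $2d^2+1$ edges, and is a triangle if $d=1$. Let $e$ be an edge of $W$ not incident to $h$. Split the other edges into sets $Z_1,\ldots,Z_{2d}$ of size $d$, each containing exactly one of the $2d$ edges at $h$.

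Choose a vertex $z$ of $H$ of in-degree $d$. For each $i$, take a new copy of $H$, identify the dependencies of $z$ in this copy with $Z_i$, and make all its other vertices bridges.

Every copy of $z$ is a bridge, so a choice that is closed in these copies meets every $Z_i$. A spanning tree of $W$ has only $2d$ edges, so this choice avoids $e$. On the other hand, the star at $h$ together with the bridges omits just $d-1$ vertices of each copy. Every dependent vertex then keeps a dependency. Hence we have a blocker.

Now let $(Q,\Pi_1,\Pi_2,\Pi_3)$ be an instance of 3DM-3. For each $q\in Q$, put in $D$ a copy $H_q$ of $H$, with vertices $u_q$ for $u\in V(H)$. Set $\Pi(a)=\Pi_2$, $\Pi(b)=\Pi_3$, and $\Pi(u)=\Pi_1$ for every other $u\in Y$. The pieces are as follows.

- For each $u\in Y$ and each class $C$ of $\Pi(u)$, the edges $u_q$ with $q\in C$ form a triangle.
- For each $u\in V(H)\setminus Y$ and each $q\in Q$, the edge $u_q$ gets its own blocker.

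Suppose $R$ is a solution. Choose the edges $u_q$ with $u\in Y$ and $q\notin R$, and make a closed choice in each blocker. Each triangle of the first kind loses exactly one edge, so this gives a spanning tree. It meets each $H_q$ in $\emptyset$ or in the copy of $Y$. It is therefore feasible.

Conversely, let $T$ be a feasible tree. Because of the blockers, $T$ meets each $H_q$ in a closed subset of the copy of $Y$. For $u\in Y$, let
$$R_u=\{q\in Q: u_q\notin T\}.$$
The triangles ensure that $R_u$ has exactly one element in each class of $\Pi(u)$. In particular, $|R_u|=|Q|/3$. By Lemma 1, one of $R_a$ and $R_v$ contains the other, and the same holds for $R_b$ and $R_v$. These sets have equal size, so $R_v=R_a=R_b$. This set is a solution.

We can join the pieces in two ways. Each piece has a vertex adjacent to all its other vertices. Identifying these vertices gives a graph of diameter 2.

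Alternatively, place the pieces that are not bridges in a row, and link consecutive ones by bridges. Hang the remaining bridges, as a path, from the last piece. Use different vertices for the two attachments of any piece. If there are too few bridges, add copies of $H$ all of whose vertices are bridges, which does not affect feasibility. The maximum degree is then at most $2d+1$.

In both cases $G$ is chordal, since its blocks are, and $|E|=O(|Q|)$. Membership in NP is clear. Under ETH, 3-SAT with $m$ clauses has no $2^{o(m)}$-time algorithm [Impagliazzo et al. 2001]. We have thus proved the following theorem.

**Theorem 1** *Let $H$ be any fixed weakly connected digraph that is not mutual, and let $d$ be its least positive in-degree. L-DCST$(G,D)$ is NP-complete, even if $D$ is a disjoint union of copies of $H$ and $G$ is a chordal graph whose blocks have at most $2d+1$ vertices. One may further require either that $G$ has diameter 2 or that $\Delta(G)\le 2d+1$. Under ETH, neither case can be solved in time $2^{o(|E|)}$.*

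For $d=1$, the graph $G$ is a chordal cactus of diameter 2 or maximum degree 3. This covers every arborescence and every directed cycle on at least three vertices. Changing the blocker lets us treat chordal cacti for larger $d$ as well.

**Theorem 2** *Let $\mathcal H$ be a class of weakly connected digraphs with a non-mutual member. Consider the instances in which $G$ is a chordal cactus and all components of $D$ belong to $\mathcal H$.*

*(a) L-DCMST is NP-hard on these instances, even with weights 1 and 2.*

*(b) Either all these instances are feasible, or L-DCST is NP-complete on them.*

*Both hardness statements hold with $G$ of diameter 2, and also with $\Delta(G)\le3$.*

*Proof.* Apply the reduction above to a non-mutual $H\in\mathcal H$, changing only the blockers.

(a) Replace the blocker for $e$ by a triangle $\{e,f,g\}$. Here $f$ and $g$ are two vertices of a new copy of $H$, whose other vertices are bridges. Give each such $e$ weight 2, and give all other edges weight 1. A spanning tree has weight $|V|-1$ exactly when it avoids every such $e$, and it then contains the new copies entirely. The previous argument shows that a feasible tree of this weight exists if and only if the 3DM-3 instance has a solution.

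(b) Suppose some instance is infeasible, and fix one with as few triangles as possible. It has a triangle $\{f,g,g'\}$, since otherwise its whole edge set would be a feasible tree.

Replacing this triangle by three bridges gives a feasible instance, by minimality. So some closed set contains $f,g,g'$ and meets every other piece in a spanning tree. Moreover, any closed set that contains $g,g'$ and meets every other piece in a spanning tree must contain $f$. Otherwise it would be a feasible tree of the fixed instance.

Take two copies of this instance. In each, remove the triangle $\{f,g,g'\}$ from the list of pieces and make $g$ and $g'$ bridges. Form a new triangle from $e$ and the two copies of $f$. This is a blocker for $e$ of constant size, and its pieces are triangles and bridges. ∎

The first alternative in (b) does occur. The following example also shows that the block size in Theorem 1 must, in general, grow linearly with $d$.

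**Proposition 1** *For $d\ge1$, let $H$ be the complete digraph on $d+2$ vertices with one arc removed. It is not mutual, and its least positive in-degree is $d$. If $D$ is a disjoint union of copies of $H$ and every block of $G$ has at most $N\le 2(d+2)/3$ vertices, then $G$ has a feasible tree.*

*Proof.* Every set of at least three vertices of $H$ is closed. It thus suffices to find a forest with three edges in each component of $D$, and to extend it to a spanning tree.

A block with $s\le N$ vertices has rank $s-1$ in the graphic matroid and at most $N(s-1)/2$ edges. Summing over the blocks of the subgraph formed by a set $X\subseteq E$ shows that $X$ has rank at least $2|X|/N$. Hence the union of any $j$ components has rank at least $2j(d+2)/N\ge 3j$.

Rado's theorem says that a family of sets has an independent transversal if the union of any $k$ of them has rank at least $k$, for every $k$ [Schrijver 2003]. Applying it with each component listed three times gives the forest. ∎

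## 3. Polynomial cases

We now show that mutual components never cause hardness. We split feasible trees into pairs and triples, in the spirit of simplex matching [Anshelevich and Karagiozova 2011]. We then apply local search, using the following subroutine.

**Weighted graphic matroid parity** [Iwata and Kobayashi 2022]. *Given a connected multigraph whose edges have rational weights and are partitioned into pairs, one can find in polynomial time a minimum-weight spanning tree that is a union of pairs, or report that there is none.*

This is the graphic case of their theorem on linear matroids. It already includes L-DCMST when $D$ is a union of directed 2-cycles.

Let $M$ be a connected multigraph whose edges are partitioned into *groups*, each a pair or a triple. An edge set $Z$ is *admissible* if it meets no group in exactly one edge. Let $\tau(Z)$ be the set of triple groups contained in $Z$.

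The next lemma is a local optimality statement of the kind developed for general factors in [Dudycz and Paluch 2018, Kobayashi 2025]. A general form for valuated jump systems, also proved by an induction on pairs of tied optima, is given in [Shao and Xu 2027]. We claim no novelty for this principle, and give a short direct proof of the case we need.

**Lemma 3** *If an admissible spanning tree $T$ of $M$ does not have minimum weight among admissible spanning trees, then there is a lighter one $T'$ with $|\tau(T)\,\triangle\,\tau(T')|\le 2$.*

*Proof.* Call two members of a set family *adjacent* if, for some real weights on the ground set, they are its only members of minimum weight. This is adjacency in the convex hull of the incidence vectors. We use four standard facts [Schrijver 2003].

1. A member that is not of minimum weight is adjacent to a lighter one.
2. Members adjacent in a subfamily defined by prescribing the presence or absence of some elements are adjacent in the whole family.
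3. Adjacent members of a product of families differ in only one factor, and are adjacent in that factor.
4. Adjacent members of the family of all spanning trees differ by the exchange of one edge.

Let $e_1,\ldots,e_m$ be the edges of $M$, and put $E_k=\{e_{k+1},\ldots,e_m\}$. Let $\mathcal F_k$ consist of the pairs $(B,Z)$ in which $B$ is a spanning tree, $Z$ is admissible, and $B$ and $Z$ agree on $e_1,\ldots,e_k$. We regard such a pair as a subset of two disjoint copies of $E(M)$. Define
$$\delta_k\big((B,Z),(B',Z')\big)=|\tau(Z)\triangle\tau(Z')|+|(B\triangle B')\cap E_k|+|(Z\triangle Z')\cap E_k|.$$
Each $\delta_k$ satisfies the triangle inequality, and $\delta_k\le\delta_{k-1}$.

We prove by induction that adjacent members $X,X'$ of $\mathcal F_k$ satisfy $\delta_k(X,X')\le2$. The members of $\mathcal F_m$ are the pairs $(T,T)$ with $T$ an admissible spanning tree. The case $k=m$ and fact 1 therefore give the lemma.

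The family $\mathcal F_0$ is the product of the family of spanning trees and one family for each group. By fact 3, we may examine one factor at a time. A change of tree gives $\delta_0=2$ by fact 4, and so does a change in a pair group.

In a triple group, the allowed subsets are the empty set, the three pairs and the whole triple. Any two of them have $\delta_0=2$, except the empty set and the whole triple. These two are not adjacent. Indeed, if both have minimum weight, then that weight is 0. The weights of the three pairs then sum to 0, so the pairs have minimum weight as well.

Now let $k\ge1$, and let $X,X'$ be the only minimizers of a weight function $c$ on $\mathcal F_k$. Split $\mathcal F_{k-1}$ into parts $\mathcal F^{ij}$, where $i\in\{0,1\}$ records whether $e_k\in B$ and $j\in\{0,1\}$ records whether $e_k\in Z$. Then $\mathcal F_k=\mathcal F^{00}\cup\mathcal F^{11}$.

If $X$ and $X'$ lie in the same part, they are adjacent in $\mathcal F_{k-1}$ by fact 2. They are also adjacent there if $\mathcal F^{01}=\mathcal F^{10}=\emptyset$. In both cases the induction hypothesis applies.

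We may therefore assume that $X\in\mathcal F^{00}$, $X'\in\mathcal F^{11}$ and $\mathcal F^{01}\neq\emptyset$, the case $\mathcal F^{10}\ne\emptyset$ being symmetric. Perturb $c$ slightly, so that $X$ and $X'$ remain the unique minimizers of their parts and $\mathcal F^{01}$ has a unique minimizer $U$.

Changing the weight of the $Z$-copy of $e_k$, we can make $X$ and $U$ the only minimizers on $\mathcal F^{00}\cup\mathcal F^{01}$. By fact 2, they are adjacent in $\mathcal F_{k-1}$. They differ in exactly one copy of $e_k$, so
$$\delta_k(X,U)=\delta_{k-1}(X,U)-1\le1.$$
Changing instead the weight of the $B$-copy of $e_k$, and working in $\mathcal F^{01}\cup\mathcal F^{11}$, we obtain $\delta_k(U,X')\le1$ in the same way. Hence $\delta_k(X,X')\le2$. ∎

**Theorem 3** *If every component of $D$ is mutual, then L-DCMST$(G,D,w)$ can be solved in polynomial time.*

*Proof.* Scale the weights to integers. Attach to $G$ two pendant edges of weight 0, and add them to $D$ as isolated vertices. The problem is unchanged, and every spanning tree now contains at least two sources. Let $\mathcal P$ consist of:

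- all sets of two or three sources of $D$;
- all sets of two or three dependent vertices from a single component of $D$;
- all pairs $\{s,e\}$ such that $s$ is a source and $(s,e)\in A$.

Since the components are mutual, every member of $\mathcal P$ is closed. Also, every two-element subset of a triple in $\mathcal P$ belongs to $\mathcal P$.

Every feasible tree $T$ is a disjoint union of members of $\mathcal P$. To see this, consider the dependent vertices of $T$ in one component of $D$. If there are at least two, split them into pairs and triples. If there is exactly one, it has a dependency in $T$. That dependency is a source of the same component, and we pair the two. The sources of $T$ left over after all components are treated include the two pendant edges, so they too can be split into pairs and triples.

Build a multigraph $M$ on $V(G)$ as follows. For each $P\in\mathcal P$, add a group consisting of a new copy of each edge of $P$, with its original weight. Also take any spanning tree of $G$, split it into pairs and triples, and add copies of these as *artificial* groups. Give each artificial edge weight $1+w(E)$. The artificial edges form an admissible spanning tree of $M$, which will be our starting point.

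Every feasible tree of $G$ lifts to an admissible spanning tree of $M$ with the same weight and no artificial edge. Conversely, take an admissible spanning tree of $M$ with no artificial edge. It contains no two copies of the same edge, so it projects to a spanning tree of $G$ of the same weight. This projection is a union of members of $\mathcal P$, hence closed.

It therefore suffices to find a minimum-weight admissible spanning tree of $M$. If this tree has an artificial edge, the original instance is infeasible. Otherwise its projection is optimal.

First, given a set $\mathcal A$ of triple groups, we can find a lightest admissible spanning tree $T$ with $\tau(T)=\mathcal A$, if there is one. None exists if the edges in the groups of $\mathcal A$ contain a cycle. Otherwise, contract these edges. Replace every other triple $\{e,f,g\}$ by three pairs $\{e',f'\}$, $\{e'',g'\}$ and $\{f'',g''\}$, where primes denote parallel copies of equal weight. A forest contains at most one of these three pairs. What remains is thus an instance of weighted graphic matroid parity.

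Next, let $T$ be an admissible spanning tree, and try all $\mathcal A$ with $|\mathcal A\triangle\tau(T)|\le2$. There are polynomially many such sets, because $M$ has $O(|E|^3)$ groups. By Lemma 3, we either find a lighter admissible spanning tree or conclude that $T$ is optimal. This works for any integer weights on $M$.

Finally, we bound the number of improvements by the usual bit scaling [Schulz et al. 1995]. On the edges of $M$, put $w_j=\lfloor w/2^j\rfloor$. Choose $L$, polynomial in the input size, with $w_L=0$. The starting tree is optimal for $w_L$. If $T$ is optimal for $w_{j+1}$ and $T^*$ is optimal for $w_j$, then
$$w_j(T)\le 2w_{j+1}(T)+|V|-1\le 2w_{j+1}(T^*)+|V|-1\le w_j(T^*)+|V|-1.$$
So at most $|V|-1$ improvements turn $T$ into an optimum for $w_j$. Doing this for $j=L-1,\ldots,0$ solves the problem in polynomial time. ∎

Oriented matchings have mutual components, so Theorem 3 answers the question from [Viana et al. 2021] mentioned in the introduction. Together with Theorem 1, it gives the classification.

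**Corollary 1** *Let $\mathcal H$ be any class of weakly connected digraphs, and restrict the components of $D$ to $\mathcal H$. If every member of $\mathcal H$ is mutual, then L-DCST and L-DCMST are polynomial. Otherwise L-DCST is NP-complete, already with copies of a single member of $\mathcal H$.*

The same arguments classify the variant A-DCST, in which a chosen edge needs all of its dependencies. Its hardness was known for particular families of components, including paths and stars on at most three vertices [Viana et al. 2021].

**Corollary 2** *If every component of $D$ has at most two vertices, then the weighted version of A-DCST is polynomial. For every fixed weakly connected digraph $H$ with at least three vertices, A-DCST is NP-complete, even if $D$ is a disjoint union of copies of $H$ and $G$ is a chordal cactus of diameter 2 or maximum degree 3.*

*Proof.* Components with at most two vertices are mutual and have in-degrees at most 1. The two variants then coincide, and Theorem 3 applies.

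If $H$ has at least three vertices, its underlying graph has a path $a,v,b$. Under the all-dependency rule, the head of each arc forces its tail, and both $\emptyset$ and $V(H)$ satisfy all constraints. The reduction of Section 2 therefore applies with $Y=V(H)$. No blockers are needed, so all pieces are triangles or bridges. ∎

## References

Anshelevich, E. and Karagiozova, A. (2011). Terminal backup, 3D matching, and covering cubic graphs. *SIAM Journal on Computing*, 40(3):678–708.

Darmann, A., Pferschy, U., Schauer, J., and Woeginger, G. J. (2011). Paths, trees and matchings under disjunctive constraints. *Discrete Applied Mathematics*, 159(16):1726–1735.

Dudycz, S. and Paluch, K. (2018). Optimal general matchings. In *WG 2018*, LNCS 11159, pages 176–189. Extended version: arXiv:1706.07418.

Dyer, M. E. and Frieze, A. M. (1986). Planar 3DM is NP-complete. *Journal of Algorithms*, 7(2):174–184.

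Feder, T. (2001). Fanout limitations on constraint systems. *Theoretical Computer Science*, 255:281–293.

Gonzalez, T. F. (1985). Clustering to minimize the maximum intercluster distance. *Theoretical Computer Science*, 38:293–306.

Impagliazzo, R., Paturi, R., and Zane, F. (2001). Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63(4):512–530.

Iwata, S. and Kobayashi, Y. (2022). A weighted linear matroid parity algorithm. *SIAM Journal on Computing*, 51(2). arXiv:1905.13371.

Kobayashi, Y. (2025). Optimal general factor problem and jump system intersection. *Mathematical Programming*, 210:591–610.

Schaefer, T. J. (1978). The complexity of satisfiability problems. In *STOC 1978*, pages 216–226.

Schrijver, A. (2003). *Combinatorial Optimization: Polyhedra and Efficiency.* Springer.

Schulz, A. S., Weismantel, R., and Ziegler, G. M. (1995). 0/1-integer programming: Optimization and augmentation are equivalent. In *ESA 1995*, LNCS 979, pages 473–483.

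Shao, S. and Xu, C. (2027). Strongly polynomial combinatorial reductions for weighted general factors and valuated jump system intersection. arXiv:2612.45404.

Viana, L. A. and Campêlo, M. The least-dependency constrained spanning tree problem. Extended abstract, Universidade Federal do Ceará.

Viana, L. A. and Campêlo, M. (2020). Two dependency constrained spanning tree problems. *International Transactions in Operational Research*, 27(2):867–898.

Viana, L. A., Campêlo, M., Sau, I., and Silva, A. (2021). A unifying model for locally constrained spanning tree problems. *Journal of Combinatorial Optimization*, 42(1):125–150. arXiv:2005.10328.
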